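# Exact Stabilising Horizon and Capacity-Free Performance Bounds for MPC of Positive Systems on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Routing a commodity to a goal vertex under storage and edge capacities is an optimal control problem for a positive linear system with linear cost. For model predictive control (MPC) without terminal conditions, the known guarantees require a horizon that grows without bound as the network becomes congested. We determine the shortest horizon that is stabilising for every choice of optimiser. It is given by a shortest path recursion, does not depend on the capacities, and empties the network in finite time. We also sharpen the suboptimality estimate and certify exact optimality by a test at a single state. For positive edge costs, we characterise the networks in which every sufficiently long horizon has a performance ratio bounded uniformly in the capacities. If the state costs are also equal, this ratio is at most $4+o(1)$ as the horizon grows, and the constant 4 is best possible.

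## I. Introduction

We study MPC without terminal conditions for a network of buffers that is to be emptied at minimal linear cost. Without capacities, the problem has an explicit solution [2]. Schurig, Ohlin, Rantzer, Tegling and Findeisen [1] added storage and edge capacities. By scaling down the unconstrained feedback law, they bound the optimal value by $\gamma$ times the state cost. The theory of [3], [4] then gives stability and a suboptimality estimate for horizons beyond roughly $\gamma\ln\gamma$. To our knowledge, this is the best available guarantee for the class. However, $\gamma$ measures the time needed to drain the network, and it is large whenever a big buffer has a narrow outlet.

We improve the main theorem of [1] in three directions.

- **Stability.** A horizon is stabilising for every choice of optimiser if and only if it is at least a number $N^\star$ that does not depend on the capacities. Convergence then takes finite time (Theorem 1).
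- **Performance for given capacities.** Every $N\ge N^\star$ admits a suboptimality estimate that is never worse than that of [1]. Two linear programs at the full state suffice to certify exact optimality at all states (Theorem 2).
- **Performance for all capacities.** For positive edge costs, a capacity-free bound exists at all long horizons if and only if the network contains no *trap*, an avoidable cheaper vertex downstream of a more expensive one (Theorem 3). If the state costs are also equal, the worst ratio for long horizons is exactly 4 (Theorem 4).

In the example of [1], stability was certified from horizon 12, and a suboptimality index of $0.54$ at horizon 16. We show that the minimal stabilising horizon is 3 and that MPC is exactly optimal from horizon 7 on.

An exact stability criterion relies on special structure, since global asymptotic stability of constrained linear MPC is undecidable in general [5]. Our arguments work in the time-expanded network of Ford and Fulkerson [6].

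Several other ingredients come from earlier work. The formula in Theorem 2(i) is a case of that of Grüne, Pannek, Seehafer and Worthmann [7], whose horizon-dependent bounds have also been applied to driftless robots [8]. What is new is that it is positive at every stabilising horizon. Exactness of long finite horizons is familiar from constrained linear-quadratic control [9], and myopic policies for fluid networks are studied in [10], [11]. Finally, the proof of Theorem 4 compares the closed loop at time $t$ with the optimum at about time $t/2$. This idea is taken from the analysis of greedy min-sum set cover by Feige, Lovász and Tetali [12]. The additional difficulty here is that MPC relocates commodity, replans, and faces transit times and full buffers.

*Notation:* Vector inequalities hold element-wise, $e_i$ is a unit vector and $\mathbf 1$ is the vector of ones. We write $|x|=\mathbf 1^\top x$, $|x|_S=\sum_{i\in S}x_i$ and $[a]^+=\max\{a,0\}$. The extreme entries of $s$ are $s_{\min}$ and $s_{\max}$.

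## II. Problem Setup

The setting is that of [1]. A directed graph $\mathcal G$ has buffers $\mathcal V=\{1,\dots,n\}$, a goal vertex $g$ without outgoing edges, and $m$ edges. Every buffer has a path to $g$. For $u\in\mathbb R^m$, let $\mathrm{in}_i(u)$ and $\mathrm{out}_i(u)$ be the sums of $u$ over the edges entering and leaving $i$. The dynamics are
$$x(t+1)=x(t)+Bu(t),\qquad (Bu)_i=\mathrm{in}_i(u)-\mathrm{out}_i(u).$$
Given capacities $\bar x>0$ and $\bar u>0$, let $\mathbb X=\{x\mid 0\le x\le\bar x\}$. A control value is admissible for $x\in\mathbb X$ if
$$0\le u\le\bar u,\qquad \mathrm{out}_i(u)\le x_i\ \ (i\in\mathcal V),\qquad x+Bu\in\mathbb X .$$
In particular, *waiting*, that is $u=0$, is always admissible.

*Optimal Control Problem:* The stage cost is $\ell(x,u)=s^\top x+r^\top u$ with $s>0$ and $r\ge0$. A *plan* of length $N$ is an admissible control sequence $u(0),\dots,u(N-1)$ together with its trajectory. Its cost is $J_N=\sum_{t<N}\ell(x(t),u(t))$ and its *terminal state* is $z=x(N)$. The minimal cost from $x$ is $V_N(x)$, and the infimum over infinite admissible controls is $V_\infty(x)$. Clearly $V_N\le V_{N+1}\le V_\infty$.

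*Example 1* ([1]). Let $n=5$, $s^\top=(10\ 5\ 1\ 3\ 2)$ and $\bar x=\mathbf 1$. The edges $(1,2),(1,4),(1,5),(2,3),(2,4),(2,5)$ have capacity $1/4$, and $(3,g),(4,3),(5,3)$ have capacity 1. The edges $(1,4)$ and $(1,5)$ cost 5, and all others cost 1.

*Model Predictive Control:* An *MPC law* $\mu_N$ selects an optimal plan of length $N$ for each $x\in\mathbb X$ and applies its first control. We write $x^+=x+B\mu_N(x)$. The closed-loop trajectory from $x_0$ is $\xi(t)$, and its total cost is $J^{\rm cl}_\infty(x_0,\mu_N)$. Since the selection is arbitrary, we call $N$ *stabilising* if every MPC law makes the origin asymptotically stable on $\mathbb X$.

The result to be improved is [1, Theorem 2]. Suppose $V_k(x)\le\gamma s^\top x$ for all $k$ and all $x\in\mathbb X$. Then each $N>2+\ln(\gamma-1)/(\ln\gamma-\ln(\gamma-1))$ is stabilising, and $J_\infty^{\rm cl}\le V_\infty/\alpha_N$ with
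$$\alpha_N=1-\frac{(\gamma-1)^N}{\gamma^{N-1}-(\gamma-1)^{N-1}}.\tag{1}$$

*Plans as Flows:* A plan is a flow in a time-expanded network with supplies $x(0)$. For each buffer $i$ and time $t\le N$, a storage arc carries $x_i(t)\le\bar x_i$. For $t<N$, it is followed by transport arcs carrying the $u_e(t)$ and by a waiting arc carrying $x_i(t)-\mathrm{out}_i(u(t))$. Transport arcs to $g$ and the storage arcs of time $N$ end in a common sink.

A *route* is a directed path to the sink. It describes one unit that waits or moves at each step. A plan *uses* a route if all arcs of the route carry positive flow. Every arc with positive flow lies on a used route starting at time 0.

We need two standard facts.

**(F1)** *Flow decomposition* [13, Section 3.5]. Let $X$ and $Y$ be plans of equal length from $x$ and $y$, where $x\ge y$. Then $X-Y$ is a sum of flows along simple cycles and along simple paths that end in the sink, where arcs may be traversed backwards. On each arc, every term is zero or has the sign of $X-Y$. Hence, if $D$ is a sum of some of the cycle terms, $X-D$ and $Y+D$ are plans from $x$ and $y$.

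**(F2)** *Sensitivity* [14, Theorem 10.5]. Fix the matrix and objective of a linear program. There is a constant $C$ such that, whenever the optima for right-hand sides $b$ and $b'$ are finite, each optimiser for $b$ is within $C\|b-b'\|_\infty$ of some optimiser for $b'$. In our programs, the initial state and the capacities enter only the right-hand side.

## III. Determining the Stabilising Horizon

Let $p_i^k$ be the cost of a cheapest $k$-stage route from $i$. Thus $p_i^0=p_g^k=0$ and
$$p_i^{k+1}=s_i+\min\Big\{p_i^k,\ \min_{e=(i,j)}\big(r_e+p_j^k\big)\Big\}.\tag{2}$$
The saving over waiting, $ks_i-p_i^k$, is nonnegative and nondecreasing in $k$. Define
$$N^\star=N^\star(\mathcal G)=\min\{N\mid p_i^N<Ns_i\text{ for all }i\in\mathcal V\}.$$
If $p_i$ is the cost of a cheapest route from $i$ all the way to $g$, then $p_i^k\le p_i$. Therefore $2\le N^\star\le\lfloor\max_i p_i/s_i\rfloor+1$.

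**Theorem 1.** *Let the capacities be arbitrary.*

*(i) If $N\ge N^\star$, then $N$ is stabilising, and there is a finite time after which all closed-loop trajectories are at the origin.*

*(ii) If $N<N^\star$, some MPC law has nonzero equilibria arbitrarily close to the origin. If $r>0$ and $N\le N^\star-2$, every MPC law does.*

The proof rests on the *gain* of optimising over waiting,
$$G_N(x)=Ns^\top x-V_N(x)\ge0 .$$

**Lemma 1.** *For $N\ge2$, every MPC law satisfies $V_N(x)-V_N(x^+)\ge G_N(x)/(N-1)$.*

*Proof.* Insert a waiting step before the cheapest stage of an optimal plan of length $N-1$. This shows that
$$V_N\le\tfrac N{N-1}V_{N-1}.\tag{3}$$
Evaluate (3) at $x^+$ and use $V_{N-1}(x^+)\le V_N(x)-s^\top x$. ∎

It remains to show that the gain is positive even when full buffers obstruct the profitable routes. For later use, we also allow a single path to play the role of the network.

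**Lemma 2.** *Let $\mathcal H$ be $\mathcal G$ or a simple path to $g$, and let $N\ge N^\star(\mathcal H)$. There is $\delta>0$, depending only on $\mathcal H,s,r$, with the following property. If all capacities in $\mathcal H$ are at least $2\varepsilon>0$ and some buffer of $\mathcal H$ holds at least $\varepsilon$ in the state $x$, then $G_N(x)\ge\delta\varepsilon$.*

*Proof.* Compute (2) in $\mathcal H$. Let $M_i\le N$ be the least integer with $p_i^{M_i}<M_is_i$, and set $\delta=\min_i(M_is_i-p_i^{M_i})$.

Let $A$ be the set of buffers of $\mathcal H$ holding at least $\varepsilon$. Choose $i\in A$ with least $s_i$ and put $M=M_i$. Take a cheapest $M$-stage route $w_0=i,\dots,w_{M-1}$, which we may assume does not move in its last stage. Let $k$ be the last index with $w_k\in A$.

Since $k<M$, the first $k$ stages cost at least $p_i^k=ks_i$. The remaining stages therefore cost at most
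$$(M-k)s_i-\delta\le(M-k)s_{w_k}-\delta .$$
Wait for $N-M+k$ steps, and then send $\varepsilon$ from $w_k$ along this remainder. The buffers visited after $w_k$ hold less than $\varepsilon$, so the plan is admissible. It saves at least $\delta\varepsilon$. ∎

*Proof of Theorem 1.* (i) Let $c$ be the smallest capacity. Lemma 2 gives
$$G_N(x)\ge\delta\min\{|x|/n,\ c/2\}.\tag{4}$$
By Lemma 1, $V_N$ does not increase along the closed loop. Since $s^\top x\le V_N(x)\le Ns^\top x$, the origin is stable. By Lemma 1 and (4), we have $|\xi(t)|\le c$ after a number of steps that is bounded uniformly on $\mathbb X$.

The total content never increases, so from then on the capacity constraints are redundant. Thus $V_k(x)=(p^k)^\top x$ for $|x|\le c$, and optimal plans use only cheapest routes. Suppose the first control takes a unit from $i$ to $j\in\mathcal V$, where $j=i$ if the unit waits. Then $p_j^{N-1}\le p_i^N-s_i$, and (3) at $ce_j$ yields
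$$p_j^N\le\tfrac N{N-1}\big(p_i^N-s_i\big)<p_i^N .$$
Hence no unit occupies a buffer twice, and the network is empty after $n$ further steps.

(ii) Choose $i$ with $p_i^N=Ns_i$. For $x=ae_i\in\mathbb X$ we have $V_N(x)\ge ap_i^N=Ns^\top x$. So waiting is optimal, and we may select $\mu_N(x)=0$.

If $r>0$ and $N\le N^\star-2$, choose $i$ with $p_i^{N+1}=(N+1)s_i$. Then also $p_i^N=Ns_i$. A route of cost $Ns_i$ that contains a move has a stage whose state cost is below $s_i$. Inserting a waiting step there would give $p_i^{N+1}<(N+1)s_i$. So waiting is the only optimal plan from $ae_i$. ∎

*Remark 1.* The gap to the horizon in [1] is unbounded. For one buffer with $s=1$, $r=0$, $\bar u=1$ and $\bar x=L\in\mathbb N$, we have $N^\star=2$. Any valid $\gamma$ is at least $(L+1)/2$, so [1] requires a horizon of order at least $L\ln L$.

## IV. Bounding the Closed-Loop Cost

We first keep the capacities fixed. Let $\gamma_N$ be the supremum of $V_N(x)/s^\top x$ over $\mathbb X\setminus\{0\}$. Every constant $\gamma$ allowed in [1] satisfies $\gamma\ge\gamma_N$.

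**Theorem 2.** *Let $N\ge N^\star$, let $\mu_N$ be any MPC law, and let $x_0\in\mathbb X$.*

*(i) We have $\gamma_N<N$. For $\gamma\ge\gamma_N$, put $q=1-1/\gamma$, $h=\min\{N,\lfloor\gamma\rfloor\}$ and*
$$\beta_N=1-\frac{(\gamma-1)q^{N-h}}{h-q^{N-h}} .$$
*Then $\beta_NJ_\infty^{\rm cl}(x_0,\mu_N)\le V_\infty(x_0)$. Moreover, $\beta_N\ge(N-\gamma)/(N-1)$, which is positive for $\gamma=\gamma_N$. Also $\beta_N\ge\alpha_N$, strictly so if $\gamma>2$.*

*(ii) If $V_N(\bar x)=V_{N-1}(\bar x)$, then $J_\infty^{\rm cl}(x_0,\mu_N)=V_\infty(x_0)$. This condition holds for all sufficiently large $N$.*

*Proof.* (i) The inequality $\gamma_N<N$ follows from (4) and the boundedness of $\mathbb X$. The expression for $\beta_N$ is that of [7, Theorem 5.4] with the growth bounds $\min\{k,\gamma\}$. We include a direct derivation.

Let $\ell_0,\dots,\ell_{N-1}$ be the stage costs of the selected plan from $x$. Put
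$$\Delta=V_N(x^+)-V_{N-1}(x^+),\qquad U_k=\Delta+\sum_{j=k}^{N-1}\ell_j .$$
Let $1\le k<N$. Inserting a waiting step at stage $k$ gives $\Delta\le\ell_k$. Switching at stage $k$ to an optimal plan of length $N-k+1$ gives $U_k\le\gamma\ell_k$, and so $U_{k+1}\le qU_k$. Together with $V_N(x)\le\gamma\ell_0$, this implies
$$h\Delta\le U_{N-h+1}\le q^{N-h}U_1\le q^{N-h}\big((\gamma-1)\ell_0+\Delta\big).$$
Hence $V_N(x)-V_N(x^+)=\ell_0-\Delta\ge\beta_N\ell_0$. Summing along the closed loop proves the estimate.

The comparisons are trivial for $\gamma=1$. For $\gamma>1$, we have $1-\beta_N=(\gamma-1)/(hq^{h-N}-1)$. Our $h$ maximises $hq^h$ over $\{1,\dots,N\}$, and it is strictly better than $h=1$ if $\gamma>2$. The choices $h=N$ and $h=1$ give $(N-\gamma)/(N-1)$ and (1), respectively.

(ii) Under the hypothesis, the last stage of an optimal plan of length $N$ from $\bar x$ costs nothing. So some optimal plan $X$ of length $N-1$ from $\bar x$ has terminal state 0.

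Let $Y$ be optimal of length $N-1$ from any $x\in\mathbb X$. Decompose $X-Y$ by (F1), and let $D$ be the sum of all cycle terms. Optimality of $X$ shows that $D$ has nonpositive cost, so $Y+D$ is optimal from $x$. This plan is $X$ minus the path terms. A simple path ending in the sink cannot traverse a terminal storage arc backwards, so $Y+D$ also has terminal state 0.

Thus $V_{N-1}=V_N=V_\infty$ on $\mathbb X$. It follows that $V_\infty(x)=\ell(x,\mu_N(x))+V_\infty(x^+)$, and summation gives optimality.

Finally, $V_\infty(\bar x)<\infty$ by Theorem 1. Every sufficiently long optimal plan from $\bar x$ therefore has total content at most $c$ by time $\lceil V_\infty(\bar x)/(cs_{\min})\rceil$. Afterwards it uses only cheapest routes, which spend at most $\max_ip_i/s_{\min}$ stages in buffers. So long optimal plans end at the origin, and $V_N(\bar x)$ is eventually constant. ∎

## V. Removing the Dependence on the Capacities

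The bounds of Theorem 2 still depend on the capacities. We now determine when this is unavoidable. **Throughout this section, $r>0$.** For fixed $\mathcal G,s,r$, define
$$R_N=\sup\ J_\infty^{\rm cl}(x_0,\mu_N)/V_\infty(x_0),$$
where the supremum is over all capacities, all nonzero $x_0\in\mathbb X$ and all MPC laws.

A *trap* is a pair of buffers $(i,j)$ such that $j$ is reachable from $i$, $s_j<s_i$, and some path from $i$ to $g$ avoids $j$. There is no trap if each buffer has one outgoing edge, or if $s$ is nondecreasing along the edges between buffers. Let $N^\sharp$ be the maximum of $N^\star(\mathcal H)$ over all simple paths $\mathcal H$ to $g$. Then $N^\sharp\ge N^\star$.

**Theorem 3.** *Let $r>0$. If there is no trap, then $R_N<\infty$ if and only if $N\ge N^\sharp$. If there is a trap, then $R_N=\infty$ for all sufficiently large $N$.*

For equal state costs, which we normalise to $s=\mathbf 1$, the objective is total delay plus transport cost. In this case we obtain the sharp constant.

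**Theorem 4.** *Let $r>0$ and $s=\mathbf 1$. Let $\rho$ be the largest total edge cost of a simple path, and put $\eta=1-2\sqrt{n/N}-(\rho+1)/N$. If $\eta>1/2$, then*
$$R_N\le\frac{2+2\eta}{2\eta-1}.$$
*In particular, $\limsup_{N\to\infty}R_N\le4$. Conversely, for each $\varepsilon>0$ there is a path graph with $s=\mathbf 1$ and $r=\mathbf 1$ such that $R_N\ge4-\varepsilon$ for every $N$.*

We prepare the proofs with two ways of modifying a plan. The first cancels a useless move. This takes some care, because the vacated space may have been refilled.

**Lemma 3.** *Consider an optimal plan, with zero edge capacities permitted. Let $W\subseteq\mathcal V$ receive no flow from outside $W$ in this plan. Then the plan uses no route that starts at a buffer in $W$ with a move, never reaches $g$, and after that move visits only buffers $w$ with $s_w\ge\max_{k\in W}s_k$.*

*Proof.* Suppose such a route starts at $i\in W$ at time $t$. Removing a small amount $\varepsilon$ from it leaves an admissible trajectory $y(\tau)$, $\tau\ge t$, with controls $v(\tau)$ and with $y(t)=x(t)-\varepsilon e_i$.

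We construct an admissible trajectory $x'$ with $x'(t)=x(t)$ and controls $u'(\tau)\le v(\tau)$. It will have the property that $x'(\tau)-y(\tau)$ is nonnegative, is supported on $W$ and sums to $\varepsilon$.

Given $x'(\tau)$, consider the vectors $0\le u'\le v(\tau)$ that agree with $v(\tau)$ on all edges whose head is outside $W$ and that satisfy $x'(\tau)+Bu'\ge y(\tau+1)$. The vector $v(\tau)$ is one of them. Choose one with least sum. Only edges inside $W$ are changed, so the stated property persists.

For $k\in W$, either $x'_k(\tau+1)=y_k(\tau+1)$, or minimality forces $\mathrm{in}_k(u')=0$, in which case $x'_k(\tau+1)\le x'_k(\tau)$. In both cases the storage constraint holds. The input constraints hold because $u'\le v(\tau)$ and $x'(\tau)\ge y(\tau)$.

By the assumption on $s$, the state cost of $x'$ is at most that of $x$. Its transport cost is strictly smaller, which contradicts optimality. ∎

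The second modification passes a static flow through partly filled buffers. For $\varphi\in\mathbb R^m_{\ge0}$, call a buffer *balanced* if $\mathrm{in}_i(\varphi)=\mathrm{out}_i(\varphi)$.

**Lemma 4.** *Let $0\le\varphi\le\bar u$ have acyclic support and satisfy $\mathrm{out}_i(\varphi)\le\bar x_i$ for all $i$. Suppose each unbalanced buffer has no inflow or no outflow. For $x\in\mathbb X$ and $M\in\mathbb N$, there are $M+n-1$ controls $0\le u(t)\le\varphi$ with sum $M\varphi$ that, starting from $x$, satisfy all constraints at the balanced buffers.*

*Proof.* Put $w_i=\mathrm{out}_i(\varphi)$. Each buffer splits its outflow in the proportions of $\varphi$ and has the quota $Mw_i$. A buffer without inflow sends $w_i$ in each of the first $M$ steps.

A balanced buffer sends the minimum of $w_i$, $x_i(t)$ and its remaining quota. In these three cases, $x_i(t+1)$ is at most $x_i(t)$, $w_i$ and $x_i(0)$, respectively. Hence its constraints hold.

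Let $O_i(t)$ and $I_i(t)$ be the cumulative outflow and inflow before time $t$. At a balanced buffer,
$$O_i(t+1)=\min\{O_i(t)+w_i,\ x_i(0)+I_i(t),\ Mw_i\}.$$
Let $k_i\le n-1$ be the number of edges of a longest path to $i$ in the support of $\varphi$. Predecessors of $i$ have smaller $k$, so induction on $t$ gives $O_i(t)\ge w_i\min\{M,[t-k_i]^+\}$ for all $i$. All quotas are thus met by time $M+n-1$. ∎

*Proof of Theorem 3.* The letter $C$ denotes positive constants that depend only on $\mathcal G,s,r,N$.

*Short horizons.* Let $N<N^\sharp$. Some simple path $\mathcal H$ to $g$ has a buffer $i$ with $p_i^N=Ns_i$ in $\mathcal H$. Give all buffers and the edges of $\mathcal H$ capacity 1, and all other edges capacity $\varepsilon$. Then $V_\infty(e_i)$ is bounded independently of $\varepsilon$.

For $\varepsilon=0$, waiting is optimal from $e_i$. By (F2), some MPC law satisfies $\|\mu_N(x)\|_\infty\le C(\|x-e_i\|_\infty+\varepsilon)$. With $x_0=e_i$, it follows that $\xi(t)\to e_i$ as $\varepsilon\to0$, for each fixed $t$. Hence $R_N=\infty$.

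*Networks with a trap $(i,j)$.* Give $i$ storage capacity $n+1$ and the other buffers capacity 1, and let $x_0=(n+1)e_i$. Edges leaving $j$ get capacity $\varepsilon$, the other edges into $g$ get capacity $\theta$, and all remaining edges get capacity 1, where $\varepsilon\le\theta\le1$.

If $x_i\ge1/2$ and $x_j\le1/2$, Lemma 4 with $M=1$ transfers half a unit from $i$ to $j$ in $n$ steps. Waiting afterwards shows, for $|x|\le n+1$ and $N\ge n$, that
$$G_N(x)\ge\tfrac12(N-n)(s_i-s_j)-n(n+1)s_{\max}-|r| .$$
Let $N$ be large enough that the right-hand side is at least 1.

For $t\le1/(m\theta)$, at most one unit has left the network, so $\xi_i(t)\ge1$. By Lemma 1, each such step with $\xi_j(t)\le1/2$ lowers $V_N$ by at least $1/(N-1)$. Since $V_N(x_0)\le N(n+1)s_i$, we can fix $\theta$, independently of $\varepsilon$, so that $\xi_j(t)>1/2$ at some time.

Buffer $j$ loses at most $m\varepsilon$ per step, so $J^{\rm cl}_\infty\to\infty$ as $\varepsilon\to0$. The path avoiding $j$ keeps $V_\infty(x_0)$ bounded. Hence $R_N=\infty$.

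*Networks without a trap.* Let $N\ge N^\sharp$. The *width* of a path is its least storage or edge capacity. Let $f_i$ be the largest width of a path from $i$ to $g$.

Fix a buffer $k$ and let $S=\{i\in\mathcal V\mid f_i\le f_k\}$. Every edge $e=(i,j)$ leaving $S$, including edges to $g$, has $\min\{\bar x_i,\bar u_e\}\le f_k$. So at most $mf_k$ leaves $S$ per step, and
$$V_\infty(x_0)\ge s_{\min}\sum_{t\ge0}\big[\,|x_0|_S-mf_kt\,\big]^+\ge\frac{s_{\min}|x_0|_S^2}{2mf_k}.\tag{5}$$

To bound the inflow, first set the capacities of the edges leaving $S$ to zero. We claim that optimal plans then send nothing into $S$. Otherwise, a used route moves from some $i\notin S$ into $S$ and stays there. Let $W$ consist of $i$ and the buffers from which $i$ is reachable along edges used by the plan. Then $W\cap S=\emptyset$.

Let $w\in S$ lie on the route and let $l\in W$. If $s_w<s_l$, the absence of traps forces every path from $l$ to $g$ through $w$. This gives $f_l\le f_w\le f_k$, which is impossible. So $s_w\ge s_l$, and Lemma 3 proves the claim.

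The original problem is unchanged if each edge leaving $S$ has its capacity reduced to $\min\{\bar x_i,\bar u_e\}\le f_k$. By (F2) and the claim, each of its optimal plans sends at most $Cf_k$ into $S$. Therefore
$$\xi_k(t)\le|\xi(t)|_S\le|x_0|_S+Cf_kt.\tag{6}$$

Write $a_t=|\xi(t)|$ and $v_t=V_N(\xi(t))$. Both sequences are nonincreasing. Assign each time with $a_t>0$ to a buffer of largest content. Let $\mathcal T_k$ be the set of times assigned to $k$. If it is nonempty, put $t_k=\min\mathcal T_k$ and $b_k=a_{t_k}$.

Apply Lemmas 1 and 2 to a widest path from $k$. This gives $\min\{a_t,f_k\}\le C(v_t-v_{t+1})$ for $t\in\mathcal T_k$. Since $a_t\le b_k$ on $\mathcal T_k$ and $v_{t_k}\le Cb_k$, we obtain
$$\sum_{t\in\mathcal T_k}a_t\le C\,(b_k+b_k^2/f_k).$$
By (6), either $b_k\le2n|x_0|_S$ or $b_k\le Cf_kt_k$. We use (5) in the first case, and $t_kb_k\le\sum_{t<t_k}a_t$ in the second. Since also $b_k\le V_\infty(x_0)/s_{\min}$,
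$$\sum_{t\in\mathcal T_k}a_t\le C\Big(V_\infty(x_0)+\sum_{t<t_k}a_t\Big).$$
Every time before $t_k$ belongs to a set $\mathcal T_l$ with $t_l<t_k$. Induction over the at most $n$ sets gives $\sum_ta_t\le CV_\infty(x_0)$. Each stage costs at most $Ca_t$, so $R_N<\infty$. ∎

*Proof of Theorem 4.* We prove the upper bound in four steps and then give the example.

*Step 1: Commodity left at the end of a plan has never been moved.* Let $A^\star(x)$ be the set of buffers $j$ such that some optimal plan of length $N$ from $x$ has $z_j>0$.

By Lemma 3 with $W=\mathcal V$, every used route that contains a move reaches $g$. So if $z_j>0$, the plan uses the route that waits at $j$ throughout. An inflow to $j$ could be continued along that route, and hence there is none. Applying this to the average of two optimal plans shows that *no* optimal plan sends flow into a buffer of $A^\star(x)$.

We next show that $A^\star(x^+)\subseteq A^\star(x)$. Let $X$ be the tail of the plan selected at $x$. It minimises $J_{N-1}$ from $x^+$. Since $r>0$, optimal plans wait in their last stage. An optimal plan of length $N$ from $x^+$ is therefore given by a plan $Y$ of length $N-1$ that minimises $J_{N-1}+|z|$.

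Suppose $z_j>0$ for $Y$. If this also holds for $X$, then $j\in A^\star(x)$. Otherwise, some cycle $D$ in the decomposition of $Y-X$ raises $z_j$. It passes through the sink only once, so it does not lower $|z|$. Comparing $Y$ with $Y-D$ shows that $D$ has nonpositive $J_{N-1}$-cost. Thus $X+D$ is another optimal tail, and again $j\in A^\star(x)$.

Let $z^t$ be the terminal state of the plan selected at $\xi(t)$, and let $A_t$ be its support. We have shown that buffers in $A_t$ receive nothing in this plan or at any earlier time. Hence
$$z^t\le x_0.\tag{7}$$

*Step 2: A bound for every competitor.* Consider static flows $0\le\varphi\le\bar u$ with $\mathrm{out}_i(\varphi)\le\bar x_i$ that have no inflow at buffers in $A_t$ and are balanced at all other buffers. Let $F_t$ be the largest amount that such a flow delivers to $g$.

Let $x^\circ$ be any admissible infinite trajectory from $x_0$, and decompose its first $\tau$ steps into routes. Keep the routes from $A_t$ that reach $g$, each from its last visit to $A_t$ onwards. Summing them over time and dividing by $\tau$ gives a static flow of the above kind. With (7), we get
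$$|z^t|\le|x_0|_{A_t}\le|x^\circ(\tau)|+\tau F_t\qquad(\tau\in\mathbb N).\tag{8}$$

*Step 3: The plan delivers almost at rate $F_t$.* Write again $a_t=|\xi(t)|$ and $v_t=V_N(\xi(t))$. Take a maximising $\varphi$ with acyclic support, so that $r^\top\varphi\le\rho F_t$. Put $K=\lceil\sqrt{nN}\rceil$ and $M=K-n+1$. The assumption $\eta>1/2$ implies $n\le K\le N$.

Starting from $\xi(t)$, apply the $K$ controls of Lemma 4, followed by the first $N-K$ controls of the selected plan. After the first phase, the states are those of the selected plan shifted by $MB\varphi$. This shift is nonpositive, is supported on $A_t$ and sums to $-MF_t$.

The only constraints that can fail are thus $\mathrm{out}_i(u)\le x_i$ and $x_i\ge0$ for $i\in A_t$. By Step 1, the selected plan satisfies them with slack at least $z_i^t>0$. A convex combination with small weight on the new sequence is therefore admissible. As the cost is linear, the new sequence costs at least $v_t$.

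Each of the $K$ omitted stages costs at least $|z^t|$. Consequently,
$$v_t\le Ka_t+M\rho F_t+v_t-K|z^t|-(N-K)MF_t,$$
which gives
$$a_t-|z^t|\ge\frac MK(N-K-\rho)F_t\ge\eta NF_t.\tag{9}$$

*Step 4: Summation.* Since $N>n+\rho\ge\max_ip_i$, Theorem 1 shows that $J=J^{\rm cl}_\infty(x_0,\mu_N)$ is finite. Appending a waiting step to the tail of the selected plan gives
$$v_{t+1}\le v_t-\ell\big(\xi(t),\mu_N(\xi(t))\big)+|z^t| .$$
It follows that $J\le v_0+\sum_t|z^t|$. With (9), it also follows that $\eta NF_t\le v_t-v_{t+1}$. Using summation by parts and $v_t\le Na_t$, we find
$$\sum_tNF_t\le\frac{v_0}\eta,\qquad \sum_ttF_t\le\frac1{\eta N}\sum_{t\ge1}v_t\le\frac J\eta .$$

Now apply (8) with $\tau=N+\lfloor t/2\rfloor$. Each $\tau\ge N$ occurs twice. If $x^\circ$ has total cost $J^\circ$, then $\sum_{\tau\ge N}|x^\circ(\tau)|\le J^\circ-v_0$. Hence
$$J\le v_0+2(J^\circ-v_0)+\frac{v_0}\eta+\frac J{2\eta}.$$
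Taking the infimum over $x^\circ$ and using $v_0\le V_\infty(x_0)$ gives
$$\Big(1-\frac1{2\eta}\Big)J\le\Big(1+\frac1\eta\Big)V_\infty(x_0),$$
which is the upper bound.

*Sharpness.* Take the path $n\to\dots\to1\to g$ and fix $\lambda>1$ and $N$. The edge leaving $j$ has capacity $c_j=\lambda^{-2j}$, and buffer $j$ initially holds $L\lambda^{-j}$, where $L$ is large. Every storage capacity is $b=L\lambda/(\lambda-1)$, which exceeds the total content.

While $\xi_j>Nc_j$, buffer $j$ cannot be emptied within the horizon. By Step 1, it then receives nothing, and nothing upstream of it moves. Let $T_j$ be the first time with $\xi_j\le Nc_j$, and let $T_0=0$. Buffer $j$ keeps its initial content until $T_{j-1}$, so $T_j\ge T_{j-1}+L\lambda^j-N$. From $J^{\rm cl}_\infty\ge\sum_jL\lambda^{-j}T_{j-1}$ we obtain
$$\liminf_{L\to\infty}\frac{J_\infty^{\rm cl}}{L^2}\ge\sum_{j=1}^n\frac{1-\lambda^{1-j}}{\lambda-1}\ge\frac{n(\lambda-1)-\lambda}{(\lambda-1)^2}.$$

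For comparison, let each buffer send $\min\{c_j,x_j\}$. The sums $Y_j=\sum_{i\ge j}x_i$ then satisfy $Y_j(0)\le b\lambda^{-j}$ and
$$Y_j(t+1)=\max\{Y_j(t)-c_j,\ Y_{j+1}(t)\}.$$
Since $c_j$ decreases in $j$, induction on $t$ gives
$$Y_j(t)\le\max_{j\le k\le n}\big[b\lambda^{-k}-(t-k+j)\lambda^{-2k}\big]^+ .$$
Thus $|x(n+t)|\le\min\{b,b^2/(4t)\}$, and $x(n+t)=0$ for $t\ge b\lambda^n$. The transport cost is at most $nb$, so $V_\infty(x_0)\le b^2(1+\frac n4\ln\lambda)+O(L)$. Letting $L\to\infty$ yields
$$R_N\ge\frac{n(\lambda-1)-\lambda}{\lambda^2\,(1+\frac n4\ln\lambda)} .$$
The right-hand side does not depend on $N$. It tends to 4 as first $n\to\infty$ and then $\lambda\to1$. ∎

*Remark 2.* Traps can be removed by the design of the stage cost. For arbitrary $s$ and $r>0$, run MPC with $\hat\ell(x,u)=s_{\max}|x|+r^\top u$. Then $\ell\le\hat\ell\le(s_{\max}/s_{\min})\ell$. By Theorem 4, the closed-loop cost measured with $\ell$ is at most $(4+o(1))(s_{\max}/s_{\min})V_\infty$ as $N\to\infty$, uniformly in the capacities.

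## VI. Numerical Example

We return to Example 1, for which [1] computes $\gamma=6.4$, certifies stability for $N\ge12$ and obtains $\alpha_{16}=0.54$. Recursion (2) gives
$$p^2=(16\ 7\ 2\ 5\ 4)^\top,\qquad p^3=(18\ 8\ 2\ 6\ 5)^\top .$$
Since $p_3^2=2s_3$ and $p^3<3s$, the minimal stabilising horizon is $N^\star=3$, for these and all other capacities.

With the same $\gamma$, Theorem 2(i) gives $\beta_{16}\approx0.83$. Part (ii) gives more. The trajectory reported in [1] empties the network from $\bar x$ at cost $56.5$. For a matching lower bound, relax the capacity constraints with the following nonzero Lagrange multipliers.

| Constraints | $t=0$ | $t=1$ | $t=2$ | $t=3$ |
|---|---|---|---|---|
| Storage at $3,4,5$ | | $10,2,3$ | $5,0,1$ | $2,0,0$ |
| Edges $(1,2),(1,4),(1,5)$ | $6,3,3$ | | | |
| Edge $(2,3)$ | $1$ | $1$ | | |

With these surcharges, the cheapest six-stage routes from the five buffers cost $31,19,2,16$ and $15$. Weak duality yields
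$$V_6(\bar x)\ge83-23-14/4=56.5 .$$
Hence $V_N(\bar x)=56.5$ for all $N\ge6$. Every MPC law with $N\ge7$ is therefore exactly optimal from every state in $\mathbb X$.

This last conclusion depends on the given capacities. The pair $(2,4)$ is a trap, so by Theorem 3 every sufficiently long horizon performs arbitrarily badly for suitable other capacities.

## VII. Conclusions

For capacity-constrained positive systems in incidence form, the minimal stabilising horizon of MPC without terminal conditions is determined by the graph and the costs alone. For positive edge costs, the performance loss at long horizons is bounded uniformly in the capacities exactly when there is no trap. With equal state costs, the worst such loss is asymptotically a factor of 4.

The constant obtained in the proof of Theorem 3 depends on the horizon and has not been optimised. It remains open whether all trap-free networks admit a bound that is also uniform in the horizon, and what the sharp constant is for unequal state costs.
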